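# Conditions for concavity in multi-period pricing and resource allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal revenue from a fixed stock sold over finitely many periods, with one price per period, independent multiplicative demand shocks and lost sales. Bertsimas and de Boer (2002) used the concavity of this revenue in the one-period case to allocate resources in a network, and left the multi-period case open. We prove concavity for every horizon when the shocks or their logarithms have log-concave densities, the choke price does not rise over time, and the inverse hazard rate of the demand curve is concave in price and does not rise over time. If the shock densities are also non-increasing, the conditions on the inverse hazard rate can be replaced by concavity of the riskless revenue. The one-period hypotheses alone are insufficient, even for two identical periods. For linear demand and such shocks, all value functions are concave for all market sizes if and only if the choke price never rises.

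## 1 Introduction

Suppose a firm divides shared resources among several products and then sells each product's allotment over a season, revising its price in every period. If each product's optimal revenue is concave in its allotment, the division is a convex optimization problem.

The structural theorem of Bertsimas and de Boer (2002, Theorem 2) gives this property for a season of one period. It assumes that demand is a price-dependent mean times a log-concave or lognormal shock, and that riskless revenue is strictly concave in price. Their best-performing dynamic method needs the same property for several periods in order to reduce to a linear program. They observed it in all their experiments and suggested that it holds, but had no proof (their Section 3.3).

We extend their theorem to any number of periods under explicit conditions on demand, and we show that some additional conditions are unavoidable.

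### 1.1 Literature review

*Newsvendor problem*

The multiplicative model goes back to Karlin and Carr (1962). The one-period theorem of Bertsimas and de Boer rests on Zabel (1970) and Young (1978). Kocabıyıkoğlu and Popescu (2011) and Lu and Simchi-Levi (2013) give more general conditions under which the one-period problem is well behaved. A standard tool in this literature is the increasing generalized failure rate (Lariviere, 2006). We claim nothing new for a single period.

*Pricing with replenishment*

Song et al. (2009) characterize optimal ordering and pricing under multiplicative demand and lost sales. Feng et al. (2020) treat lost sales by restricting attention to policies whose price decreases with inventory. Bensoussan et al. (2019) prove that concavity is preserved in inventory-pricing models by studying the price-optimized profit, without requiring joint concavity. We also work along optimal prices.

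When stock can be reordered at a linear cost, that cost caps the value of a leftover unit. Our problem has no such cap. The last units in stock can be worth more than the current price, and this is the main difficulty.

*Dynamic pricing*

For a fixed stock, Poisson arrivals and continuous repricing, Gallego and van Ryzin (1994) prove that revenue is concave and price is monotone in the stock. Zhao and Zheng (2000) treat time-varying demand. They show that prices fall over time when willingness to pay falls in the hazard rate order. We use the same order for a different purpose.

The closest earlier work on our model is Monahan et al. (2004). They solve it for isoelastic demand and general shocks, where a scaling symmetry makes each value function a power of the stock. Our inequality (3) below can be viewed as a substitute for that symmetry. We know of no earlier concavity theorem for this model that covers linear or exponential demand over an arbitrary horizon.

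### 1.2 Contributions and outline

Section 2 states the main result, Theorem 1. It gives two sufficient conditions under which all value functions are concave and optimal prices decrease with the stock. Its one-period case contains the theorem of Bertsimas and de Boer. For any horizon, it covers linear and exponential demand with log-concave or lognormal shocks when the demand curves differ over time only in market size.

Section 3 shows where concavity fails. A rise in the choke price destroys it if the earlier market is large enough, whatever the shock densities. This yields an exact criterion for linear demand. We also give a stationary two-period counterexample that meets the hypotheses of the one-period theorem.

Section 4 concludes. The longer proofs are in the appendix.

## 2 The Model

### 2.1 Assumptions

The following assumptions hold for each product throughout the paper.

1. Demand in period $t=1,\dots,T$ at price $p$ is $\mu_t(p)Z_t$. The shocks $Z_t>0$ are independent, with densities $f_t$ and finite means.
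2. Each period has a *choke price* $\bar p_t\in(0,\infty]$, at and above which demand is zero. On $(0,\bar p_t)$, the function $\mu_t$ is positive and twice continuously differentiable, with $\mu_t'<0$. The *riskless revenue* $p\mu_t(p)$ tends to zero as $p\uparrow\bar p_t$.
3. Stock cannot be replenished, unmet demand is lost, and final stock is worthless.

### 2.2 Model formulation

The optimal revenue from stock $x$ at the start of period $t$ is given by $J_{T+1}=0$ and

$$
J_t(x)=\sup_{0<p<\bar p_t}E\Big[p\min\{x,\mu_t(p)Z_t\}+J_{t+1}\big((x-\mu_t(p)Z_t)^+\big)\Big]. \tag{1}
$$

This is recursion (10) of Bertsimas and de Boer. Given a product index $i$, a consumption matrix $\mathbf A$ and capacities $\mathbf c$, their method allocates resources by solving

$$
\max\ \sum_i J_{i,t}(x_i)\qquad \text{s.t.}\quad \mathbf A\mathbf x\le\mathbf c,\quad \mathbf x\ge\mathbf 0. \tag{2}
$$

We describe a demand curve by its *inverse hazard rate* and its set of *elastic prices*,

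$$
\eta_t(p)=-\frac{\mu_t(p)}{\mu_t'(p)},\qquad \Pi_t=\{p\in(0,\bar p_t):\eta_t(p)<p\}.
$$

The price elasticity is $p/\eta_t(p)$. Changing the market size, that is, multiplying $\mu_t$ by a constant, does not change $\eta_t$.

For a shock $Z$ with density $f$, let

$$
\bar F(y)=P(Z>y),\qquad M(y)=\int_0^y zf(z)\,dz,\qquad S(y)=E\min\{y,Z\}=M(y)+y\bar F(y).
$$

Call $Z$ *regular* if $f$ is positive and continuous on $(0,\infty)$, the ratio $zf(z)/M(z)$ is non-increasing, and the generalized failure rate $zf(z)/\bar F(z)$ is non-decreasing.

Call $Z$ *admissible* if it is regular, or has a log-concave density, or $\log Z$ has a log-concave density. Admissible shocks include the uniform, truncated normal, lognormal, Gamma and Weibull distributions, and Pareto distributions with finite mean.

### 2.3 Structural results

In each period we require one of two conditions.

**Condition A.** For every $p\in\Pi_t$, the tangent line $\ell(q)=\eta_t(p)+\eta_t'(p)(q-p)$ satisfies $\ell(0)\ge0$, and $\ell(q)\ge\eta_s(q)$ for all $s>t$ and $q\in\Pi_s$.

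**Condition B.** The riskless revenue $p\mu_t(p)$ is concave on $(0,\bar p_t)$, and $f_t$ is non-increasing on $(0,\infty)$.

**Theorem 1:** Suppose that the shocks are admissible, that $\bar p_1\ge\dots\ge\bar p_T$, and that every period satisfies Condition A or Condition B. Then the following hold for every $t$.

(i) $J_t$ is continuous, non-decreasing and concave on $[0,\infty)$.

(ii) For $x>0$, the maximand in (1) is quasi-concave in $p$ and attains its supremum. The optimal price can be chosen non-increasing in $x$.

(iii) If $\alpha\ge0$ and $\beta\in\mathbb R$ satisfy $\eta_s(p)\le\alpha+\beta p$ for all $s\ge t$ and $p\in\Pi_s$, then wherever $J_t$ is differentiable,

$$
J_t(x)-xJ_t'(x)\le\alpha x+\beta J_t(x). \tag{3}
$$

**Proof:** See appendix. ■

Part (iii) bounds the gap between average and marginal revenue. It is what makes the induction work under Condition A. When we estimate the Hessian of the Bellman objective at an optimal price, one error term remains. Inequality (3), applied with the tangent line at that price, absorbs this term.

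For $T=1$, Condition A asks only that $p\eta'(p)\le\eta(p)$ at elastic prices. Since $1+\eta'=\mu\mu''/(\mu')^2$, concavity of the riskless revenue is equivalent to

$$
1+\eta'(p)\le 2\eta(p)/p. \tag{4}
$$

On $\Pi$ this gives $p\eta'\le2\eta-p<\eta$. Thus, for demand curves as in Section 2.1, Theorem 1 contains the one-period theorem of Bertsimas and de Boer.

Condition B retains their whole class of demand curves for any horizon. It applies, for instance, to exponential shocks and to shocks uniform on $(0,2)$. For other shocks, the following form of Condition A is convenient.

**Theorem 2:** Suppose that the shocks are admissible and $\bar p_1\ge\dots\ge\bar p_T$. If every $\eta_t$ is concave, and $\eta_{t+1}\le\eta_t$ on $(0,\bar p_{t+1})$ for $t<T$, then the conclusions of Theorem 1 hold.

**Proof:** A tangent of $\eta_t$ lies above $\eta_t$. It therefore lies above every later $\eta_s$ and is non-negative at zero. Condition A holds in every period. ■

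In particular, Theorem 2 applies to $\mu_t=m_t\mu$ with arbitrary market sizes $m_t>0$ and any curve in the table below. The first three rows have affine $\eta$ and belong to the family of Bulow and Pfleiderer (1983).

| $\mu(p)$ | Parameters | $\eta(p)$ |
|---|---|---|
| $(\bar p-p)^\gamma$ | $\gamma>0$ | $(\bar p-p)/\gamma$ |
| $e^{-p/\gamma}$ | $\gamma>0$ | $\gamma$ |
| $(c+p)^{-\gamma}$ | $c\ge0,\ \gamma>1$ | $(c+p)/\gamma$ |
| $\exp(-p^\gamma)$ | $0<\gamma\le1$ | $p^{1-\gamma}/\gamma$ |
| $-\log p$ | $\bar p=1$ | $-p\log p$ |

**Example:** Let $\mu_t(p)=1-p$ and $Z_t\sim\text{Uniform}(0,2)$ in all periods. Bertsimas and de Boer compute $J_T(x)=x-x^{3/2}+x^2/4$ for $0\le x\le1$. Hence $J_T'(0)=1$, which exceeds every price at which the firm can sell in period $T-1$. At any such price, selling the very last units lowers total revenue.

Nevertheless, Theorem 2 shows that every $J_t$ is concave. Since $\eta(p)=1-p$, inequality (3) reads $J_t-xJ_t'\le x-J_t$. For $t=T$ this is $x^{3/2}/2-x^2/4\le x^{3/2}-x^2/4$.

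### 2.4 Solution algorithms

If every product satisfies the hypotheses of Theorem 1, then (2) maximizes a concave function over a polyhedron, and every local optimum is global. Piecewise linear interpolants of the $J_{i,t}$ are concave as well. The discretized problem is therefore a linear program and needs no binary variables.

The experiments of Bertsimas and de Boer use linear demand and Erlang shocks. In two of their three scenarios, each product's elasticity is constant over time, so Theorem 2 applies. In the third, willingness to pay rises. We turn to that situation next.

## 3 The limits of concavity

### 3.1 Rising choke prices

**Theorem 3:** Suppose only the assumptions of Section 2.1, and let $\bar p_t<\bar p_{t+1}$ for some $t<T$. Replace $\mu_t$ by $m\mu_t$, keeping all other data fixed. Then $J_t$ is not concave for all sufficiently large $m$.

**Proof:** See appendix. ■

With little stock, the firm saves it for the later customers. With more stock, it sells heavily in the large early market and can no longer reliably leave the right amount over.

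**Theorem 4:** Let $\mu_t(p)=m_t(\bar p_t-p)^+$, and fix admissible shocks. The functions $J_1,\dots,J_T$ are all concave for every choice of $m_1,\dots,m_T>0$ if and only if $\bar p_1\ge\dots\ge\bar p_T$.

**Proof:** Here $\eta_t(p)=\bar p_t-p$. Sufficiency follows from Theorem 2 and necessity from Theorem 3. ■

### 3.2 Stationary demand

Even without any variation over time, the one-period hypotheses are not enough.

**Theorem 5:** There is an instance with $T=2$ in which $J_1$ is not concave, although

- $Z_1$ and $Z_2$ have the same log-concave density, and
- $\mu_1=\mu_2$ is a decreasing concave polynomial on $[0,1]$ that vanishes at $1$ and has strictly concave riskless revenue.

**Proof:** See appendix. ■

Thus Theorem 2 becomes false if concavity of $\eta_t$ is dropped. Likewise, Theorem 1 becomes false if monotonicity of the density is dropped from Condition B.

## 4 Conclusions

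With admissible shocks and non-increasing choke prices, either Condition A or Condition B extends the one-period concavity theorem to every horizon. The allocation problem (2) is then convex. The unrestricted extension is false, and for linear demand Theorem 4 gives the exact criterion.

Conditions A and B are sufficient, and we do not claim that they are necessary. Stationary logit demand, for example, satisfies neither. Our results also concern the product-level value functions in (2), and not the full network recursion in which resources are reallocated every period.

## APPENDIX

We first prove three lemmas about a single period, dropping the index $t$. Let $\mathcal V$ be the set of continuous, non-decreasing, concave functions $V$ on $[0,\infty)$ with $V(0)=0$ and $V(x)<\bar p x$ for $x>0$. For $V\in\mathcal V$, define

$$
G(x,p)=E\big[p\min\{x,\mu(p)Z\}+V((x-\mu(p)Z)^+)\big],\qquad \mathcal BV(x)=\sup_{0<p<\bar p}G(x,p).
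$$

We say that $V$ satisfies the *$(\alpha,\beta)$-bound* if $V(u)-uV'(u)\le\alpha u+\beta V(u)$ at every point of differentiability $u>0$.

**Lemma 1:** (a) If $Z$ is regular, then $yf(y)S(y)>\bar F(y)M(y)$ for all $y>0$.

(b) Every admissible $Z$ is an $L^1$ limit of regular shocks $Z_n$. If $f$ is non-increasing, the densities of the $Z_n$ can be chosen non-increasing.

**Proof:** (a) The function $g(z)=zf(z)/\bar F(z)$ is positive, continuous and non-decreasing. It is not constant on $(0,y)$, since $\int_0^y g(z)z^{-1}dz=-\log\bar F(y)$ is finite. Hence

$$
M(y)=\int_0^y g\bar F\,dz<g(y)\int_0^y\bar F\,dz=g(y)S(y).
$$

(b) If $Z$ is regular, take $Z_n=Z$. For the other two cases, first suppose that $f$ is positive on $(0,\infty)$. If $f$ is log-concave, regularity follows from

$$
\frac{M(y)}{yf(y)}=\int_0^y\Big(1-\frac sy\Big)\frac{f(y-s)}{f(y)}\,ds,\qquad
\frac{\bar F(y)}{yf(y)}=\frac1y\int_0^\infty\frac{f(y+s)}{f(y)}\,ds.
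$$

The first expression is non-decreasing in $y$ and the second is non-increasing. If $\log Z$ has a log-concave density, then $\log f(e^s)$ is concave, and the same conclusions follow from

$$
\frac{M(y)}{yf(y)}=y\int_0^1s\,\frac{f(sy)}{f(y)}\,ds,\qquad
\frac{\bar F(y)}{yf(y)}=\int_1^\infty\frac{f(sy)}{f(y)}\,ds.
$$

For general support, let $\psi(s)$ be $\log f(s)$ on $(0,\infty)$ in the first case and $\log f(e^s)$ on $\mathbb R$ in the second. Put

$$
\psi_n(s)=\sup_{s'}\{\psi(s')-n|s-s'|\}.
$$

An integrable log-concave function is bounded by $e^{C-c|s|}$ for some $C$ and $c>0$. Apply this to $e^{\psi(s)}$ in the first case, and to $e^{\psi(s)+s}$ and $e^{\psi(s)+2s}$ in the second. The resulting upper bounds on $\psi$ are Lipschitz, so they also bound $\psi_n$ for large $n$.

For such $n$, the function $\psi_n$ is finite and concave, and it is non-increasing if $\psi$ is. Also $\psi_n\downarrow\psi$, except possibly at the endpoints of the support. Normalizing $e^{\psi_n(z)}$ in the first case, or $e^{\psi_n(\log z)}$ in the second, gives regular densities $f_n$. Dominated convergence gives $\int(1+z)|f_n-f|\,dz\to0$. Under the quantile coupling, $E|Z_n-Z|\to0$. ■

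The next lemma is the core of the proof. It uses mean demand $w=\mu(p)$ as the decision variable, and we write $G(x,w)$ accordingly.

**Lemma 2:** Let $Z$ be regular, and let $V\in\mathcal V$ be twice continuously differentiable and linear near zero. Assume one of the following.

(a) For every $p\in\Pi$, the numbers $\beta=\eta'(p)$ and $\alpha=\eta(p)-\beta p$ satisfy $\alpha\ge0$, and $V$ satisfies the $(\alpha,\beta)$-bound.

(b) Condition B holds.

Then at every point with $x>0$ and $G_w=0$, the price lies in $\Pi$, we have $G_{xw}>0$, and the Hessian of $G$ is negative definite.

**Proof:** Put $y=x/w$ and $v(z)=V'(x-wz)$ for $0\le z\le y$. Then $v\ge0$, $v'\ge0$ and $v(y)=V'(0)<\bar p$.

Write $\eta=\eta(p)$ and $\beta=\eta'(p)$. Outside integrals, $M$, $S$ and $\bar F$ are evaluated at $y$. All integrals are over $0<z<y$. Let $\lambda=yf(y)/M(y)$. Regularity and Lemma 1 give

$$
M'(z)=zf(z)\ge\lambda M(z)\quad(0<z\le y),\qquad \lambda S>\bar F>0. \tag{5}
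$$

*Step 1: derivatives.* We have $G=pwS+\int V(x-wz)f(z)\,dz$ and $\partial p/\partial w=-\eta/w$. Therefore

$$
G_x=p\bar F+\int vf\,dz,\qquad G_w=pM-\eta S-\int vzf\,dz. \tag{6}
$$

The condition $G_w=0$ has two forms, related by integration by parts:

$$
\int vM'\,dz=pM-\eta S,\qquad (p-v(y))M+\int v'M\,dz=\eta S. \tag{7}
$$

Since $v\ge0$ and $S>M$, the first form gives $p>\eta$, so $p\in\Pi$. Differentiating (6) gives

$$
\begin{aligned}
-wG_{xx}&=(p-v(y))f(y)+\int v'f\,dz,\\
wG_{xw}&=(p-v(y))yf(y)+\int v'zf\,dz-\eta\bar F,\\
-wG_{ww}&=(p-v(y))y^2f(y)+\int v'z^2f\,dz+\eta(M-y\bar F-\beta S).
\end{aligned}
$$

By (5) and (7), $wG_{xw}\ge\eta(\lambda S-\bar F)>0$.

It remains to show that the form $Q(a,b)=-w(y^2G_{xx}a^2+2yG_{xw}ab+G_{ww}b^2)$ is positive definite. Explicitly,

$$
\begin{aligned}
Q(a,b)={}&(p-v(y))y^2f(y)(a-b)^2+\int v'(z)(ya-zb)^2f(z)\,dz\\
&+\eta\big[2y\bar Fab+(M-y\bar F-\beta S)b^2\big].
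\end{aligned} \tag{8}
$$

Note that $p-v(y)$ may be negative.

*Step 2: a general lower bound.* For $0<z\le y$,

$$
\frac{(ya-zb)^2}{z}=y(a-b)^2+(y-z)\Big(\frac yz a^2-b^2\Big)\ge y(a-b)^2+(y-z)(a^2-b^2).
$$

Let $I=\int(y-z)v'(z)M(z)\,dz\ge0$. Using $f(z)\ge\lambda M(z)/z$ and the second form of (7), we see that the first line of (8) is at least $y\lambda\eta S(a-b)^2+\lambda I(a^2-b^2)$. Since $2ab-b^2=a^2-(a-b)^2$, it follows that

$$
Q(a,b)\ge Q_0(a,b)+\lambda I(a^2-b^2)+\eta(M-\beta S)b^2, \tag{9}
$$

where

$$
Q_0(a,b)=\eta y\big[(\lambda S-\bar F)(a-b)^2+\bar Fa^2\big].
$$

By (5), $Q_0$ is positive definite.

*Step 3: case (a).* Let $\Delta(u)=V(u)-uV'(u)$ and $H(u)=\alpha u+\beta V(u)$. Then $0\le\Delta\le H$, and both vanish at zero. Moreover,

$$
\frac{\partial}{\partial z}\Delta(x-wz)=-w(y-z)v'(z),\qquad
\frac{\partial}{\partial z}H(x-wz)=-w(\alpha+\beta v(z)).
$$

We integrate by parts twice. The boundary terms vanish because $M(0)=0$ and $x-wy=0$. This gives

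$$
I=\frac1w\int M'(z)\Delta(x-wz)\,dz\le\frac1w\int M'(z)H(x-wz)\,dz=\int M(z)(\alpha+\beta v(z))\,dz.
$$

The factor $\alpha+\beta v(z)$ is non-negative. This is clear if $\beta\ge0$. If $\beta<0$, it is at least $\alpha+\beta V'(0)=\lim_{u\downarrow0}H(u)/u\ge0$. Hence (5), (7) and $\alpha+\beta p=\eta$ give

$$
\lambda I\le\int M'(z)(\alpha+\beta v(z))\,dz=\alpha M+\beta(pM-\eta S)=\eta(M-\beta S).
$$

Substituting in (9) yields $Q\ge Q_0$.

*Step 4: case (b).* Since $G_{xw}>0$, we have $Q(a,b)\ge Q(|a|,|b|)$. It therefore suffices to consider $a,b\ge0$, not both zero. By (4) and (7),

$$
M-y\bar F-\beta S=2M-(1+\beta)S\ge\frac2p(pM-\eta S)=\frac2p\int vzf\,dz\ge0. \tag{10}
$$

If $a\ge b$, then (9) and (10) give $Q\ge Q_0>0$.

Now let $0\le a<b$. The function $r(p)=p\mu(p)$ is positive and concave and tends to zero at $\bar p$, so $\bar p$ is finite and $r(p)+r'(p)(\bar p-p)\ge0$. Since $r'=\mu(1-p/\eta)$, this says that $\bar p(p-\eta)\le p^2$. As $v(y)<\bar p$ and $p>\eta$, we obtain

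$$
p-v(y)>-\frac\eta p\,v(y).
$$

Insert this and (10) into (8). Using also $f(z)\ge f(y)$ and $\eta/p<1$, we get

$$
Q(a,b)>\frac{\eta f(y)}p\Big[-v(y)y^2(a-b)^2+\int v'(z)(ya-zb)^2dz+2b^2\int vz\,dz\Big].
$$

After integration by parts, the bracket equals

$$
-v(0)y^2a^2+2aby\int v\,dz\ \ge\ v(0)y^2a(2b-a)\ \ge\ 0.
$$

Thus $Q(a,b)>0$. ■

**Lemma 3:** Let $V\in\mathcal V$.

(a) For $x>0$, the supremum defining $\mathcal BV(x)$ is attained, and $V(x)<\mathcal BV(x)<\bar px$. The function $\mathcal BV$ is non-decreasing and tends to zero at zero.

(b) Let $V_n\in\mathcal V$ converge to $V$ locally uniformly, and let $Z_n\to Z$ in $L^1$. Define $G_n$ from $(V_n,Z_n)$, fix $x>0$, and let $p_n$ maximize $G_n(x,\cdot)$. Then $G_n(x,\cdot)\to G(x,\cdot)$ locally uniformly, and $G_n(x,p_n)\to\mathcal BV(x)$. The $p_n$ stay in a compact subset of $(0,\bar p)$, and all their limit points maximize $G(x,\cdot)$.

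**Proof:** (a) Concavity gives $V(x-u)\ge V(x)(1-u/x)$ for $0\le u\le x$. Together with monotonicity of $V$, this yields

$$
\Big(p-\frac{V(x)}x\Big)E\min\{x,\mu(p)Z\}\le G(x,p)-V(x)\le\min\{px,\ p\mu(p)EZ\}. \tag{11}
$$

The left side is positive for $V(x)/x<p<\bar p$. The right side tends to zero at both ends of $(0,\bar p)$. Since $G$ is continuous, its supremum exceeds $V(x)$ and is attained.

At a maximizer we have $p<\bar p$ and positive expected sales, so $\mathcal BV(x)<\bar px$. Monotonicity is inherited from $G(\cdot,p)$. The right side of (11) tends to zero uniformly in $p$ as $x\downarrow0$, which gives the last claim.

(b) Locally uniform convergence follows from uniform continuity of $V$ on $[0,x]$. The means $EZ_n$ are bounded, so the upper bound in (11) for $G_n$ tends to zero at both ends of $(0,\bar p)$, uniformly in $n$. On the other hand,

$$
\liminf_n\,[G_n(x,p_n)-V_n(x)]\ge\mathcal BV(x)-V(x)>0.
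$$

This confines the $p_n$ to a compact set. The remaining claims follow from uniform convergence on that set. ■

**Proof of Theorem 1:** We use backward induction, carrying (i), (iii) and the inequality $J_t(x)<\bar p_tx$ for $x>0$.

Fix $t$ and put $V=J_{t+1}$. The induction hypothesis and the ordering of the choke prices give $V\in\mathcal V$. Under Condition A, part (iii) for period $t+1$ shows that $V$ satisfies the bounds required in Lemma 2(a). For $t=T$ these statements are immediate, since $V=0$.

*Step 1: smooth data.* Suppose first that $Z$ is regular and that $V$ is smooth and linear near zero. By Lemma 2, every critical point of $G(x,\cdot)$ is a strict local maximum. There is at most one, since two would have a local minimum between them. By Lemma 3 there is exactly one, $w(x)$. Thus $G(x,\cdot)$ is unimodal in $w$, and hence also in $p$.

Let $J=\mathcal BV$. The implicit function theorem and Lemma 2 give

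$$
w'(x)=-\frac{G_{xw}}{G_{ww}}>0,\qquad J''(x)=G_{xx}-\frac{G_{xw}^2}{G_{ww}}<0.
$$

So $J$ is concave and the optimal price decreases in $x$.

Next suppose that $V$ satisfies the $(\alpha,\beta)$-bound and that $\eta(p)\le\alpha+\beta p$ on $\Pi$. At the optimum, let $L=(x-wZ)^+$ be the leftover stock. Expected sales are $wS=x-EL$. By (6),

$$
xJ'(x)=xG_x+wG_w=(p-\eta)wS+E[LV'(L)].
$$

Since $J=pwS+EV(L)$ and $p\in\Pi$,

$$
\begin{aligned}
J-xJ'&=\eta wS+E[V(L)-LV'(L)]\\
&\le(\alpha+\beta p)wS+\alpha EL+\beta EV(L)=\alpha x+\beta J.
\end{aligned}
$$

Thus $J$ also satisfies the $(\alpha,\beta)$-bound.

*Step 2: smoothing $V$.* For general $V\in\mathcal V$, let

$$
\hat V_n(u)=\min\{V(u),\,nuV(1/n)\},\qquad V_n(u)=E\big[\hat V_n(uY_n)/Y_n\big],
$$

where $Y_n$ has a smooth density supported in $[1,1+1/n]$. The function $V_n$ is smooth, concave, non-decreasing and linear near zero. We have $0\le V-\hat V_n\le V(1/n)$ and $\hat V_n/(1+1/n)\le V_n\le\hat V_n$. Hence $V_n\in\mathcal V$ and $V_n\to V$ locally uniformly.

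Every $(\alpha,\beta)$-bound satisfied by $V$ is also satisfied by $V_n$. To see this, note that the bound implies $\alpha u+\beta V(u)\ge0$ for all $u$, by concavity and continuity. On $(0,1/n)$, the bound for $\hat V_n$ reduces to this inequality at $u=1/n$. On $(1/n,\infty)$ we have $\hat V_n=V$. Finally, the bound is preserved when a function $W(u)$ is replaced by $W(cu)/c$ for $c>0$, and by averaging.

*Step 3: passage to the limit.* Choose regular $Z_n\to Z$ as in Lemma 1, with non-increasing densities if Condition B is used. Step 1 applies to each pair $(V_n,Z_n)$. By Lemma 3, the resulting concave value functions converge pointwise to $J_t$.

Hence $J_t$ is concave, and Lemma 3(a) supplies the rest of (i) and the inequality $J_t(x)<\bar p_tx$. Quasi-concavity in $p$ also passes to the limit. If $p_n(x)$ is the optimal price for the $n$th pair, then $\limsup_n p_n(x)$ is optimal for (1) and non-increasing in $x$. This proves (ii).

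Let $(\alpha,\beta)$ be as in (iii). By the induction hypothesis, $V$ satisfies the $(\alpha,\beta)$-bound. By Steps 1 and 2, so does each approximating value function. Derivatives of pointwise convergent concave functions converge wherever the limit is differentiable. This proves (3) and completes the induction. ■

**Proof of Theorem 3:** Write $\bar p=\bar p_t<\infty$, $Z=Z_t$, $V=J_{t+1}$ and $U(u)=V(u)-\bar pu$. We need two properties of $U$.

First, $U(u)>0$ for all small $u>0$. Indeed, fix $q\in(\bar p,\bar p_{t+1})$. Then

$$
V(u)/u\ge qE\min\{1,\mu_{t+1}(q)Z_{t+1}/u\}\to q\qquad\text{as }u\downarrow0.
$$

Second, fix $q_0\in(0,\bar p)$. Induction in (1) gives $V(u)\le q_0u+C$, where $C=\sum_{s>t}EZ_s\sup_{p>q_0}p\mu_s(p)<\infty$. Consequently $U\le C$ everywhere, and $U(u)\le0$ for $u\ge u_0=C/(\bar p-q_0)$.

Let $J^m$ be the period-$t$ value function with demand curve $m\mu_t$, and put

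$$
K(x)=\sup_{w>0}E\,U((x-wZ)^+).
$$

All prices in (1) are below $\bar p$, so $J^m(x)\le\bar px+K(x)$. For each fixed $w>0$, the price that produces mean demand $w$ exists for large $m$ and tends to $\bar p$. Therefore $J^m(x)\to\bar px+K(x)$ as $m\to\infty$.

Letting $w\to\infty$ shows that $K\ge0$. The first property of $U$ shows that $K(x)>0$ for small $x>0$. For $x>u_0$, the second property gives

$$
K(x)\le C\sup_{w>0}P(x-u_0\le wZ<x).
$$

The event on the right places $\log Z$ in an interval of length $-\log(1-u_0/x)$. The distribution function of $\log Z$ is uniformly continuous, so $K(x)\to0$ as $x\to\infty$.

A non-negative concave function on $(0,\infty)$ is non-decreasing, so $K$ is not concave. It violates a concavity inequality strictly at some three points. The same is then true of $J^m$ for all large $m$. ■

**Proof of Theorem 5:** Let both shocks have density proportional to $e^{kz}$ on $[1/3,1]$. This density is log-concave. We begin with the non-smooth curve

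$$
\mu(p)=\min\{1,(1-p)/\delta\},\qquad 0\le p\le1,\quad 0<\delta<1.
$$

Prices below $1-\delta$ are dominated, so the firm chooses $w\in[0,1]$ and charges $1-\delta w$. The scaled losses $W_t(x)=(x-J_t(x))/\delta$ satisfy

$$
\begin{aligned}
W_2(u)&=\min_{0\le w\le1}E\big[w\min\{u,wZ\}+\delta^{-1}(u-wZ)^+\big],\\
W_1(x)&=\min_{0\le w\le1}E\big[w\min\{x,wZ\}+W_2((x-wZ)^+)\big].
\end{aligned}
$$

Let $\delta\downarrow0$ with $k$ fixed. Both minimands are continuous in $w$ and increase as $\delta$ decreases. By compactness, their minima converge to the minima of their limits.

The essential infimum of $Z$ is $1/3$, so the first limit is finite only for $w\ge3u$. Thus $W_2(u)$ increases to $3u^2$ for $u\le1/3$, and to infinity otherwise. For $1/3\le x\le2/3$, monotone convergence then gives

$$
W_1(x)\to\min_{3x-1\le w\le1}E\big[w\min\{x,wZ\}+3((x-wZ)^+)^2\big].
$$

Now let $k\to\infty$. Then $Z\to1$ in probability, and the last expression converges to

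$$
\Psi(x)=\min_{3x-1\le w\le1}\big[w\min\{x,w\}+3((x-w)^+)^2\big].
$$

The bracket is non-decreasing for $w\ge3x/4$. For $4/9\le x\le2/3$, the minimum is therefore at $w=3x-1$. This gives

$$
\Psi(0.48)=0.1984,\qquad \Psi(0.50)=0.25,\qquad \Psi(0.52)=0.2912,
$$

so $\Psi(0.48)+\Psi(0.52)<2\Psi(0.50)$. Choosing first $k$ large and then $\delta$ small, we obtain

$$
J_1(0.48)+J_1(0.52)>2J_1(0.50). \tag{12}
$$

Finally, replace $\mu$ by its Bernstein polynomial $\tilde\mu$ of high degree. This polynomial is concave, vanishes at $1$, and has $\tilde\mu'<0$ on $(0,1)$. Hence $(p\tilde\mu)''=2\tilde\mu'+p\tilde\mu''<0$ there.

Prices and shocks are at most one, and $J_2$ is non-decreasing and 1-Lipschitz. The replacement therefore changes $J_2$ by at most $\|\mu-\tilde\mu\|_\infty$ and $J_1$ by at most $2\|\mu-\tilde\mu\|_\infty$. Bernstein polynomials converge uniformly, so (12) persists when the degree is large. If unit-mean shocks are desired, divide $Z$ by $EZ$ and multiply $\tilde\mu$ by $EZ$. ■
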